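# THE NUMBER OF DELAYS NEEDED BY TIME-VARYING LINEAR OUTPUT FEEDBACK UNDER LARGE GAIN UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract**

A chain of $n\ge2$ integrators whose unknown input gain varies in $[\alpha,\beta]\subset(0,\infty)$ is known to be robustly stabilizable by a constant linear combination of $n$ output samples. We prove that, if $\beta/\alpha\ge1+2^{15}n^4$, no linear feedback with fewer samples achieves even robust Lyapunov stability, however its gains and delays depend on time. The same holds for distributed-delay feedback whose kernel changes sign fewer than $n-1$ times. In contrast, one sample suffices if the gain is constant or if $\beta/\alpha$ is close to one.

## 1. Introduction

Delayed values of an output can take the place of its unmeasured derivatives, and it is natural to ask how many are needed. For a chain of $n\ge2$ integrators, the literature gives the following answers:

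- in [10], Niculescu and Michiels stabilize the chain with $n$ samples and constant gains (see [3] for designs based on matrix inequalities),
- in [8], Kharitonov, Niculescu, Moreno and Michiels prove that fewer than $n$ samples cannot suffice when the gains and delays are constant,
- in [1], Artstein and Weiss bring the state of a known controllable and observable system to zero with one held sample and a time-varying gain, so the bound of [8] fails for time-varying feedback (see [4,9,11] for other uses of time-varying gains),
- in [6], Karafyllis shows that $n$ samples and constant gains still suffice when the input gain is an unknown function of time with arbitrary known positive bounds.

The basic plant of [6], without its additive disturbances and measurement error, is

$$\dot x_i=x_{i+1}\quad(i=1,\dots,n-1),\qquad \dot x_n=a(t)u,\qquad y=x_1. \tag{1.1}$$

Here $0<\alpha\le\beta$, and every measurable $a:[0,\infty)\to[\alpha,\beta]$ is an *admissible gain*. We ask whether the number of samples used in [6] can be reduced by a time-varying law

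$$u(t)=\sum_{i=1}^m k_i(t)\,y(t-\tau_i(t)). \tag{1.2}$$

The $k_i$ are locally integrable, and the $\tau_i$ are measurable with $0\le\tau_i(t)\le t+H$, where $[-H,0]$ is the initial interval. Neither needs to be bounded or periodic. An undelayed measurement counts as a sample. More generally, we allow

$$u(t)=\int_{[-H,t]}y(\sigma)\,K_t(d\sigma), \tag{1.3}$$

where $K_t$ is a signed measure. All we ask of the closed loop is robust Lyapunov stability: there should be a constant $Q$ such that

$$|x(t)|\le Q\|x_0\|_H\quad\text{for all }t\ge0, \tag{1.4}$$

for every admissible gain and every continuous initial condition $x_0:[-H,0]\to\mathbb R^n$.

Under the assumption

$$n\ge2,\qquad \beta/\alpha\ge1+2^{15}n^4, \tag{1.5}$$

we obtain the following results:

- no law (1.3) whose measures $K_t$ change sign at most $n-2$ times achieves (1.4) (Theorem 2.4),
- the least number of samples for which a law (1.2) achieves (1.4) is exactly $n$, so the count in [6] is optimal (Corollary 2.6),
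- a nonlinear law with fewer than $n$ samples cannot achieve (1.4) even locally, provided that it is Lipschitz near the origin and differentiable at the origin (Corollary 2.7).

The closest earlier result is [8], and we know of no earlier bound of this kind for time-varying laws. The argument of [8] concerns a characteristic quasipolynomial, which is not available here. Nor can constant gains $a$ provide a proof: a law (1.2) with $m=1$ stabilizes (1.1) for all of them at once (Example 3.1).

Our proof rests on an inequality which limits how quickly a kernel with few sign changes can respond to a change of the input. It yields a time window in which the control does appreciable work, but in which an increase of the gain meets almost no reaction. A suitable succession of such increases drives the state beyond any bound.

Section 2 contains the inequality and the lower bounds. Section 3 gives two examples, and Section 4 records what remains open. The construction of the destabilizing gains is in the Appendix.

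**Notations** We fix $n\ge2$ and $H\ge0$, and put $d=n-1$.

∗ $|x|$ is the Euclidean norm, $\|x_0\|_H=\max_{[-H,0]}|x_0|$, and $z_+=\max(z,0)$.

∗ For a measure $K$ we write $Ky=\int y\,dK$. The unit point mass at $\sigma$ is $\delta_\sigma$.

∗ A signed measure has *at most $j$ sign changes* if $\mathbb R$ can be partitioned into at most $j+1$ intervals, single points allowed, on each of which the measure is nonnegative or nonpositive. A combination of $m$ point masses has at most $m-1$ sign changes.

∗ $\mathcal S$ is the set of finite signed Borel measures with compact support in $[-H,\infty)$ and at most $n-2$ sign changes.

∗ $\varphi_s(\sigma)=(\sigma-s)_+^d/d!$ is the response of $n$ integrators to a unit impulse at time $s$. To a measure $K$ we associate the continuous function $\kappa(s)=K\varphi_s$, and to $K_t$ the function $\kappa_t$. If $K$ is supported in $[-H,t]$, then $\kappa(s)=0$ for $s\ge t$.

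## 2. Main Results

The number of sign changes enters the argument only through the first lemma. Its proof uses two classical devices from the theory of total positivity, Gaussian smoothing and zero counting by Rolle's theorem (see [7]).

**Lemma 2.1** *Let $K\in\mathcal S$, let $r_1<\dots<r_d$, and put $\omega(s)=\prod_{i=1}^d(s-r_i)$. Then, for $r_d<s\le t$,*

$$\left|\frac{\kappa(s)}{\omega(s)}-\frac{\kappa(t)}{\omega(t)}\right|\le\sum_{i=1}^d\frac{|\kappa(r_i)|}{|\omega'(r_i)|}\left(\frac1{s-r_i}-\frac1{t-r_i}\right). \tag{2.1}$$

**Proof:** Let $\mathcal F$ be the space of smooth functions on $\mathbb R$ which, with all their derivatives, decay faster than every power at $+\infty$. Let $Z(f)$ denote the number of distinct real zeros of $f$.

*Step 1: Division removes a zero.* Suppose that $f\in\mathcal F$ and $f(r)=0$, so that $g(s)=f(s)/(s-r)$ belongs to $\mathcal F$. We claim that, if $q\ge1$ and $Z(f^{(q)})$ is finite, then

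$$Z(g^{(q-1)})\le Z(f^{(q)})-1. \tag{2.2}$$

Indeed, $f^{(q)}=(s-r)g^{(q)}+qg^{(q-1)}$. Hence $\Psi=(s-r)^qg^{(q-1)}$ satisfies $\Psi'=(s-r)^{q-1}f^{(q)}$. Take any $z\ge0$ zeros of $g^{(q-1)}$ different from $r$. The function $\Psi$ vanishes at these points, at $r$ and at $+\infty$. Rolle's theorem gives $z+1$ zeros of $f^{(q)}$ different from $r$. If in addition $g^{(q-1)}(r)=0$, then $f^{(q)}(r)=0$ as well. This proves (2.2).

*Step 2: Smoothing.* Write $K=\sum_{j=1}^dc_j\nu_j$, where the $\nu_j$ are nonzero, nonnegative, compactly supported measures carried by disjoint intervals, ordered from left to right. If fewer than $d$ are needed, add point masses on the right with zero coefficients.

Fix $\eta>0$ and let $G_\eta(s)=(\pi\eta)^{-1/2}e^{-s^2/\eta}$. Let $U\subset\mathcal F$ be the span of the convolutions of $G_\eta$ with the $d$ functions $s\mapsto\nu_j\varphi_s$. Then $\kappa*G_\eta\in U$. The element $f\in U$ with coefficients $b_1,\dots,b_d$ satisfies

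$$f^{(d+1)}(s)=(-1)^{d+1}G_\eta(s)\sum_{j=1}^db_j\int e^{2s\sigma/\eta}e^{-\sigma^2/\eta}\,\nu_j(d\sigma).$$

Evaluate the $d$ integrals at points $z_1<\dots<z_d$. The determinant of the resulting matrix is

$$\int\det\big[e^{2z_i\sigma_j/\eta}\big]\prod_{j=1}^de^{-\sigma_j^2/\eta}\,\nu_j(d\sigma_j).$$

It is positive, because the generalized Vandermonde determinant under the integral is positive for $\sigma_1<\dots<\sigma_d$. Therefore $\dim U=d$, and $Z(f^{(d+1)})\le d-1$ for every nonzero $f\in U$.

*Step 3: Interpolation.* A nonzero $f\in U$ cannot vanish at all of $r_1,\dots,r_d$, since $d$ applications of (2.2) would give a negative number of zeros. Thus $U$ has a basis $f_1,\dots,f_d$ with $f_i(r_i)=1$ and $f_i(r_j)=0$ for $j\ne i$. Write

$$f_i(s)=\frac{\omega(s)}{\omega'(r_i)(s-r_i)}\,g_i(s),\qquad g_i\in\mathcal F,\quad g_i(r_i)=1.$$

By $d-1$ applications of (2.2), $g_i''$ has no zeros. Since $g_i(s)=\int_s^\infty(\sigma-s)g_i''(\sigma)\,d\sigma$ and $g_i(r_i)=1$, the function $g_i$ is positive, decreasing and convex. For $s>r_i$ it follows that

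$$0<g_i(s)-(s-r_i)g_i'(s)\le g_i(r_i)=1,$$

and hence

$$\left|\Big(\frac{f_i}{\omega}\Big)'(s)\right|\le\frac1{|\omega'(r_i)|(s-r_i)^2}\qquad(s>r_d).$$

Every $f\in U$ equals $\sum_if(r_i)f_i$, so integration gives (2.1) with $f$ in place of $\kappa$. Take $f=\kappa*G_\eta$ and let $\eta\to0$. Since $\kappa$ is continuous and of polynomial growth, $f$ tends to $\kappa$ pointwise. ◁

With one more node, (2.1) becomes a bound of finite total variation on a whole half-line. Given *nodes* $s_1<\dots<s_n$ and *weights* $M_1,\dots,M_n>0$, let $L_1,\dots,L_n$ be the Lagrange polynomials of degree $d$ for these nodes, and define

$$\|K\|=\sum_{i=1}^nM_i|\kappa(s_i)|,\qquad w(s)=\max_i\frac{|L_i(s)|}{M_i},\qquad V=\prod_{i=1}^nM_i\prod_{i<j}(s_j-s_i). \tag{2.3}$$

The function $w$ is continuous and positive. We call $V$ the *volume*.

**Lemma 2.2** *For any nodes and weights there is a continuous nondecreasing function $\lambda:[s_n,\infty)\to[0,2n]$ such that, for all $K\in\mathcal S$ and $s_n\le s\le t$,*

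$$|\kappa(s)|\le w(s)\|K\|, \tag{2.4}$$

$$\left|\frac{\kappa(s)}{w(s)}-\frac{\kappa(t)}{w(t)}\right|\le\big(\lambda(t)-\lambda(s)\big)\|K\|. \tag{2.5}$$

**Proof:** Put $w_i=|L_i|/M_i$ and $\xi_i=w_i/w\in[0,1]$. For $i<j$ and $s>s_n$, the ratio $w_i/w_j$ is a positive multiple of $(s-s_j)/(s-s_i)$, so it is strictly increasing. Thus $\xi_i=\min_jw_i/w_j$ is the minimum of a nondecreasing and a nonincreasing function, and its total variation on $[s_n,\infty)$ is at most $2$. Define $\lambda(s)$ as the sum of the variations of $\xi_1,\dots,\xi_n$ on $[s_n,s]$. By continuity, it suffices to prove the inequalities for $s>s_n$.

Fix $j$. We shall apply Lemma 2.1 to the $d$ nodes other than $s_j$, with $\omega(s)=\prod_{i\ne j}(s-s_i)$. For $i\ne j$,

$$\frac{L_i(s)}{\omega(s)}=\frac{s-s_j}{\omega'(s_i)(s-s_i)(s_i-s_j)}=\frac1{\omega'(s_i)}\left(\frac1{s_i-s_j}+\frac1{s-s_i}\right). \tag{2.6}$$

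First take $j=1$ and let $t\to\infty$ in (2.1). By the first equality in (2.6),

$$|\kappa(s)|\le\sum_{i\ge2}|\kappa(s_i)|\,|L_i(s)|\,\frac{s_i-s_1}{s-s_1}\le w(s)\|K\|.$$

Next, the strict monotonicity of the ratios splits $(s_n,\infty)$ into finitely many intervals, on each of which $w=w_j$ for a fixed $j$. On such an interval $w$ is a positive constant multiple of the corresponding $\omega$, and each $L_i$ has constant sign. For $s\le t$ in this interval, (2.1) and the second equality in (2.6) give

$$\left|\frac{\kappa(s)}{w(s)}-\frac{\kappa(t)}{w(t)}\right|\le\sum_{i\ne j}M_i|\kappa(s_i)|\,|\xi_i(s)-\xi_i(t)|\le\big(\lambda(t)-\lambda(s)\big)\|K\|.$$

Adding over consecutive intervals proves (2.5). ◁

We turn to the closed loop, under the following hypotheses on (1.3).

**(H1)** *Each $K_t$ is a finite signed Borel measure on $[-H,t]$. The map $t\mapsto K_ty$ is measurable for each continuous $y$, and the total variation of $K_t$ is bounded by a locally integrable function of $t$.*

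**(H2)** *For almost every $t$, the measure $K_t$ has at most $n-2$ sign changes.*

Under (H1), successive approximations give a unique solution on $[0,\infty)$ for each admissible gain and each continuous initial condition. Only $n$ initial conditions will be used, namely the polynomial histories

$$x_0=(\varphi_s,\varphi_s',\dots,\varphi_s^{(d)})\ \text{ on }[-H,0],\qquad s=-H-1,\dots,-H-n. \tag{2.7}$$

A *trajectory* is the output $y$ of a closed-loop solution with an admissible gain and one of these initial conditions. An *ensemble* is a probability distribution on finitely many trajectories, and $\mathbb E$ is the corresponding mean.

For $T\ge0$, let $y^T$ be equal to $y$ on $[-H,T]$ and to its Taylor polynomial $\sum_{j=0}^dx_{j+1}(T)(\sigma-T)^j/j!$ for $\sigma>T$. Taylor's formula gives, for $K\in\mathcal S$ and $t\ge T$,

$$Ky^t=Ky^T+\int_T^t\kappa(s)\,y^{(n)}(s)\,ds,\qquad u(t)=K_ty^t. \tag{2.8}$$

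A *configuration* consists of a time $T\ge0$, an ensemble, nodes $s_1<\dots<s_n\le T$ and positive weights, such that

$$\mathbb E|Ky^T|\ge\|K\|\qquad\text{for all }K\in\mathcal S. \tag{2.9}$$

In words, every measurement in $\mathcal S$ finds the ensemble at least as large as $n$ separate impulses of sizes $M_i$ at the times $s_i$. The next proposition, proved in the Appendix, exchanges one node for a later one and increases the volume. The use of a Vandermonde product to measure such an exchange is familiar from the theory of Fekete points.

**Proposition 2.3** *Assume (1.5), (H1) and (H2), and suppose that there is a configuration of volume $V$. Then either some trajectory is unbounded, or there is a configuration of volume at least $(3/e)V$.*

Iteration of this step gives the main result.

**Theorem 2.4** *Assume (1.5), (H1) and (H2). For every $Q>0$ there are an admissible gain, an initial condition from (2.7) and a time $T\ge0$ such that the solution of (1.1), (1.3) satisfies $|x(T)|>Q\|x_0\|_H$. In particular, (1.4) fails.*

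**Proof:** Take $T=0$, the nodes $-H-n,\dots,-H-1$ and the weights $M_i=1/n$. Choose one trajectory for each initial condition in (2.7), and give each probability $1/n$. The functions $y^0$ are then the $\varphi_{s_i}$, so (2.9) holds with equality.

If some trajectory is unbounded, the theorem follows. Otherwise, since $3>e$, Proposition 2.3 provides configurations of arbitrarily large volume. In any configuration, (2.9) with $K=\delta_{T+1}$ gives

$$\frac1{d!}\sum_{i=1}^nM_i(T+1-s_i)^d\le\mathbb E|y^T(T+1)|\le2\,\mathbb E|x(T)|.$$

For $i<j$ we have $s_j-s_i\le(T+1-s_i)(T+1-s_j)$, and each index belongs to $d$ pairs. Hence

$$V\le\prod_{i=1}^nM_i(T+1-s_i)^d\le\big(2\,d!\,\mathbb E|x(T)|\big)^n.$$

Thus $\mathbb E|x(T)|$ takes arbitrarily large values, while the initial conditions range over a fixed finite set. ◁

**Remark 2.5:** The gain in Theorem 2.4 may depend on $Q$. If each $K_t$ is supported in $[t-H,t]$, the theorem applies from any initial time. Concatenating the gains obtained for $Q=1,2,\dots$ then gives one admissible gain for which the closed loop is not stable uniformly in the initial time.

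**Corollary 2.6** *Under (1.5), the least $m$ for which some law (1.2), with some $H\ge0$, achieves (1.4) is $m=n$.*

**Proof:** For $m\le n-1$, the measures $K_t=\sum_ik_i(t)\delta_{t-\tau_i(t)}$ satisfy (H1) and (H2), so Theorem 2.4 applies. Conversely, by [6, Proposition 2.3], for all $0<\alpha\le\beta$ there are constants $k_1,\dots,k_n$ and $h,Q,\mu>0$ such that the law $u(t)=\sum_ik_iy(t-(i-1)h)$ gives $|x(t)|\le Qe^{-\mu t}\|x_0\|_{(n-1)h}$ for every admissible gain. ◁

The obstruction appears on a finite time interval, so it passes to nonlinear laws that have a linearization.

**Corollary 2.7** *Assume (1.5), let $m\le n-1$, and consider*

$$u(t)=F\big(t,y(t-\tau_1(t)),\dots,y(t-\tau_m(t))\big),$$

*with delays as in (1.2). Suppose that $F$ is measurable in $t$, that $F(t,0)=0$, and that $F(t,\cdot)$ is differentiable at $0$. Suppose also that, on a fixed neighbourhood of $0$, $F(t,\cdot)$ has a Lipschitz constant $\ell(t)$ which is locally integrable in $t$. Then there are no $Q,R>0$ such that (1.4) holds for all admissible gains and all $x_0$ with $\|x_0\|_H\le R$.*

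**Proof:** Suppose that such $Q,R$ exist. Apply Theorem 2.4 to the linear law with gain vector $k(t)=D_zF(t,0)$. It gives $a$, $x_0$, $T$ and a solution $x$ with $|x(T)|>Q\|x_0\|_H$.

For small $\eta>0$, let $\eta x^\eta$ be the solution of the nonlinear loop with the same gain and initial condition $\eta x_0$. Let $z(t)$ and $z^\eta(t)$ be the sample vectors of $x$ and $x^\eta$. By the assumed bound, $\eta z$ and $\eta z^\eta$ stay in the given neighbourhood on $[0,T]$ when $\eta$ is small. Therefore

$$\big|\eta^{-1}F(t,\eta z^\eta)-k(t)z\big|\le\ell(t)|z^\eta-z|+\big|\eta^{-1}F(t,\eta z)-k(t)z\big|.$$

The last term tends to zero in $L^1(0,T)$ by dominated convergence. Gronwall's inequality gives $x^\eta(T)\to x(T)$, which contradicts $|x^\eta(T)|\le Q\|x_0\|_H$. ◁

## 3. Illustrating Examples

The first example shows that Theorem 2.4 needs both the time variation of $a$ and some lower bound on $\beta/\alpha$. It combines known ideas: generalized hold functions [5], periodic control for large gain margins [2], and act-and-wait control [4].

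**Example 3.1:** For $j=0,\dots,d$, put $\sigma_j=j/n$ and $I_j=[1+j/n,\,1+(j+1)/n)$. Let $P_j$ be the Lagrange polynomials for the points $\sigma_j$. Define a function $c$ on $[1,2)$, polynomial on each $I_j$, by requiring

$$\int_{I_j}c(s)\frac{(\sigma-s)^d}{d!}\,ds=-P_j(\sigma)\qquad\text{for all }\sigma.$$

This prescribes the moments of orders $0,\dots,d$ on $I_j$, so a polynomial of degree at most $d$ can be used. Consider the law

$$u(t)=0\quad(0\le t<1),\qquad u(t)=\beta^{-1}c(t)\,y(\sigma_j)\quad(t\in I_j), \tag{3.1}$$

with its gain and delay repeated with period $2$. It has the form (1.2) with $m=1$.

On $[0,1]$ the output is a polynomial $p=\sum_jp(\sigma_j)P_j$. The Taylor polynomial of $y$ at time $2$ is therefore

$$\sum_{j=0}^dp(\sigma_j)\int_{I_j}\Big(\frac{a(s)}\beta-1\Big)c(s)\frac{(\sigma-s)^d}{d!}\,ds. \tag{3.2}$$

If $a$ is constant, (3.2) equals $(1-a/\beta)p$. After $l$ periods the Taylor polynomial is $(1-a/\beta)^lp$. Hence (3.1) gives exponential stability, uniformly over all constant $a\in[\alpha,\beta]$, for any ratio $\beta/\alpha$.

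If $a$ is only measurable, (3.2) gives $|x(2)|\le C_n(1-\alpha/\beta)|x(0)|$, with $C_n$ depending only on $n$. Hence (3.1) gives robust exponential stability whenever $C_n(1-\alpha/\beta)<1$.

**Example 3.2:** Derivatives are often approximated by filters instead of delays. Consider $q\ge1$ filters with distinct real poles and arbitrary locally integrable output gains:

$$\dot z_i=-\mu_iz_i+y,\quad z_i(0)=0\quad(i=1,\dots,q),\qquad u=k_0(t)y+\sum_{i=1}^qk_i(t)z_i. \tag{3.3}$$

This is a law (1.3) satisfying (H1). The measure $K_t$ consists of an atom at $t$ and the density $\sum_ik_i(t)e^{-\mu_i(t-\sigma)}$ on $[0,t)$. A nonzero combination of $q$ real exponentials has at most $q-1$ real zeros, so $K_t$ has at most $q$ sign changes. Under (1.5), Theorem 2.4 shows that (3.3) needs at least $n-1$ filters to achieve (1.4), although it uses the entire past of the output.

## 4. Concluding Remarks

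When the input gain of $n$ integrators may vary over a ratio of at least $1+2^{15}n^4$, time-varying linear feedback cannot save even one of the $n$ samples used in [6]. What a linear law needs is a kernel with $n-1$ sign changes, at least on a set of times of positive measure.

We have not optimized the threshold in (1.5), and we do not know whether it can be made independent of $n$. The results also leave out nonlinear laws that are not differentiable at the origin, and laws whose delays depend on the measured output.

## Appendix

**Proof of Proposition 2.3:** Replacing $K_t$ by $\alpha K_t$ and $a$ by $a/\alpha$, we may assume that $\alpha=1$. Set

$$\varepsilon=\frac1{4n},\qquad N=256n^2,\qquad \Delta=\frac{2n}N=\frac1{128n},\qquad A=2^{15}n^4.$$

By (1.5), the gain may take the values $1$ and $1+A$. Throughout, $\|\cdot\|$, $w$ and $\lambda$ refer to the nodes and weights of the given configuration.

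*Step 1: Continuation with the lowest gain.* Keep each trajectory of the ensemble up to time $T$, and continue it with $a=1$. Denote the resulting trajectories by $y$ and their controls by $u$. Define the continuous nondecreasing function

$$W(t)=\int_T^tw(s)\,\mathbb E|u(s)|\,ds.$$

By (2.8), (2.9) and (2.4),

$$\mathbb E|Ky^t|\ge(1-W(t))\|K\|\qquad(K\in\mathcal S,\ t\ge T). \tag{A1}$$

Suppose that $W(t)<\varepsilon$ for all $t$. Then (A1) with $K=\delta_t$ gives $\mathbb E|y(t)|\ge(1-\varepsilon)M_n(t-s_n)^d/d!$. The ensemble is finite, so one of its trajectories is unbounded.

We may therefore assume that $W(T_1)=\varepsilon$ for some $T_1>T$. By (H2) we may take $K=K_t$ in (A1), which gives

$$\mathbb E|u(t)|\ge(1-\varepsilon)\|K_t\|\qquad\text{for almost every }t\in[T,T_1]. \tag{A2}$$

*Step 2: Choice of a window.* Divide $[T,T_1]$ into $N$ consecutive intervals, on each of which $W$ increases by $\varepsilon/N$. On one of them, $J=[t_1,t_2]$, the function $\lambda$ increases by at most $\Delta$. Note that $t_2>t_1\ge s_n$.

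For a function $f$ on $J$, write $[f]=\int_Jw|f|\,dt$. By the choice of $J$ and (A2),

$$\mathbb E[u]=\frac\varepsilon N,\qquad \int_Jw(t)\|K_t\|\,dt\le\frac{\varepsilon}{N(1-\varepsilon)}. \tag{A3}$$

Since $\kappa_t(t)=0$, inequality (2.5) gives, for almost every $t\in J$,

$$|\kappa_t(s)|\le\Delta\,w(s)\|K_t\|\qquad(t_1\le s\le t). \tag{A4}$$

*Step 3: Raising the gain in the window.* For each trajectory $y$ and each sign $\theta\in\{-1,1\}$, let $\tilde y$ agree with $y$ up to $t_1$ and solve

$$\tilde y^{(n)}=\tilde u+A\theta(\theta\tilde u)_+,\qquad \tilde u(t)=K_t\tilde y,$$

on $J$. The right-hand side is globally Lipschitz in the history, with an integrable Lipschitz constant, so the solution exists. It solves (1.1), (1.3) with the measurable gain equal to $1+A$ where $\theta\tilde u>0$ and to $1$ elsewhere. Continued with $a=1$ after $t_2$, it is a trajectory. From now on, $\mathbb E$ also averages over the two signs with equal probabilities, independently of $y$.

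On $J$, put $r=\tilde u-u$ and $g=A(\theta\tilde u)_+\ge0$. Then $\tilde y^{(n)}-y^{(n)}=r+\theta g$, and by (2.8)

$$r(t)=\int_{t_1}^t\kappa_t(s)\big(r(s)+\theta g(s)\big)\,ds$$

almost everywhere. By (A4) and (A3),

$$[r]\le\gamma\big([r]+[g]\big),\qquad\text{where }\gamma=\frac{\Delta\varepsilon}{N(1-\varepsilon)}.$$

Since $\varepsilon\le1/8$, we have $A\gamma=1/(4(1-\varepsilon))\le2/7$, and in particular $\gamma\le1/7$. Hence

$$[r]\le\frac{\gamma}{1-\gamma}[g]\le\frac{[g]}{3A}. \tag{A5}$$

Moreover, $|g-A(\theta u)_+|\le A|r|$ pointwise, and $A\,\mathbb E[(\theta u)_+]=A\varepsilon/(2N)=16n$ by (A3). Thus $|\mathbb E[g]-16n|\le\frac13\mathbb E[g]$, which yields

$$12n\le\mathbb E[g]\le24n. \tag{A6}$$

*Step 4: The change acts like an impulse at $t_2$.* For $K\in\mathcal S$, formula (2.8) gives

$$K(\tilde y^{t_2}-y^{t_2})=\theta\,\frac{\kappa(t_2)}{w(t_2)}[g]+\theta\int_J\Big(\frac{\kappa(s)}{w(s)}-\frac{\kappa(t_2)}{w(t_2)}\Big)w(s)g(s)\,ds+\int_J\kappa(s)r(s)\,ds.$$

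By (2.5), the second term has modulus at most $\Delta[g]\|K\|$. By (2.4) and (A5), the third has modulus at most $[g]\|K\|/(3A)$. Since $24n(\Delta+1/(3A))<1$, it follows from (A6) that

$$\mathbb E\big|K(\tilde y^{t_2}-y^{t_2})\big|\ge12n\,\frac{|\kappa(t_2)|}{w(t_2)}-\|K\|. \tag{A7}$$

*Step 5: Exchange of a node.* Form a new ensemble by choosing $y$ with probability $1-\varepsilon$ and $\tilde y$ with probability $\varepsilon$. For every $K\in\mathcal S$, the triangle inequality, (A1) and (A7) give

$$\begin{aligned}
(1-\varepsilon)\,\mathbb E|Ky^{t_2}|+\varepsilon\,\mathbb E|K\tilde y^{t_2}|
&\ge(1-2\varepsilon)\,\mathbb E|Ky^{t_2}|+\varepsilon\,\mathbb E\big|K(\tilde y^{t_2}-y^{t_2})\big|\\
&\ge\big((1-2\varepsilon)(1-\varepsilon)-\varepsilon\big)\|K\|+12n\varepsilon\,\frac{|\kappa(t_2)|}{w(t_2)}\\
&\ge\Big(1-\frac1n\Big)\sum_{i=1}^nM_i|\kappa(s_i)|+\frac3{w(t_2)}|\kappa(t_2)|.
\end{aligned}$$

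Choose $j$ with $w(t_2)=|L_j(t_2)|/M_j$. Discard the node $s_j$, multiply the remaining weights by $1-1/n$, and add the node $t_2$ with weight $3/w(t_2)$. The last estimate shows that these nodes and weights, together with the new ensemble and the time $t_2$, form a configuration.

Replacing $s_j$ by $t_2$ multiplies the Vandermonde product in (2.3) by $|L_j(t_2)|$. The new volume is therefore

$$\Big(1-\frac1n\Big)^{n-1}\frac{3|L_j(t_2)|}{w(t_2)M_j}\,V=3\Big(1-\frac1n\Big)^{n-1}V>\frac3e\,V.\qquad ◁$$
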